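\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Gradient Descent Training Capacity in\\ Deep ReLU Networks of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient descent trains fully-connected ReLU networks of width $d+1$, the least width at which they can approximate all continuous functions of $d$ variables uniformly. All weights and biases are updated with one step size, starting from a structured initialization that is drawn independently of the data. The initialization is a randomized form of the outside-in projections of Vallin, Larsson and Larson \cite{VLL}. The loss converges geometrically to zero, and the network follows an explicit kernel iteration uniformly in space and time. The depth and the number of steps are polynomial in the dimension, the sample size, the inverse separation of the data and the inverse tolerance. Trained on a grid of spacing $\delta$, the network recovers every continuous graph as its zero contour as $\delta\to0$, with error of order $\delta^2$ for $C^2$-graphs. Hence the minimal width for uniform learning by gradient descent is exactly $d+1$. We also show that training at this width is not limited to kernel methods. For $d\geq5$, gradient descent on a network of width $d+1$ and polynomial depth can reproduce, step by step and with high probability, the gradient training of any efficiently computable model.
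\end{abstract}

\section{Introduction}
Depth can replace width as far as expressivity is concerned. Fully-connected ReLU networks of width $d+1$ approximate every continuous function on $[0,1]^d$ uniformly, and networks of width $d$ do not \cite{HS}. Vallin, Larsson and Larson \cite{VLL} gave a geometric construction at this width, in which each layer projects a small outer part of the domain onto a hyperplane and the zero contour of the network approximates a given graph. In such constructions the weights are computed from the target function. The paper \cite{VLL} closes with a discussion of why training should find good weights, and suggests that projecting from the outside inwards keeps the data from being mixed. We show that this idea leads to training guarantees at the minimal width.

\paragraph{Contributions.} We consider networks without skip connections or normalization, trained by gradient descent on all parameters with a common step size.
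\begin{itemize}
\item At width $d+1$, the loss on any $n$ distinct inputs converges geometrically to zero. At every step and at every point of the domain, the network is within $\varepsilon$ of an explicit kernel iteration. For a fixed failure probability the depth satisfies
\begin{align}
N\lesssim d^2\varepsilon^{-4}\lambda^{-10}
\end{align}
where $\lambda$ is the least eigenvalue of the normalized kernel matrix (Theorem~\ref{thm:main}).
\item The trained network learns every continuous graph uniformly and separates any two disjoint compact classes exactly. Both tasks are impossible at width $d$, whatever the weights. Polynomials of bounded degree are learned in mean square with sample size, depth and running time polynomial in $d$ (Corollaries~\ref{cor:graph} and \ref{cor:class}).
\item For $d\geq5$, gradient descent at width $d+1$ can reproduce the gradient training of any other model, with the same data and the same number of steps and with polynomial depth. This includes wide and deep networks that learn their features (Theorem~\ref{thm:universal}).
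\end{itemize}

\paragraph{Related Works.}
Convergence proofs for fully-connected networks usually let the width grow with the sample size and compare training with a kernel method \cite{JGH,DZPS,COB,BAM}. For residual networks, depth has been studied as a substitute for width \cite{LMLLY}. A fully-connected ReLU network of fixed width with the usual symmetric initialization behaves badly, since it is constant with probability tending to one as the depth grows \cite{LSSK}.

The closest result is due to Lee, Choi, Ryu and No \cite{LCRN}. They prove trainability under gradient flow, in the limit of infinite depth, for a specially scaled initialization of width $d+2$. In their network $d$ units carry the input, one computes a feature and one accumulates the output. At width $d+1$ this division of labor is not available, and computing a feature erases part of the input. The projections of \cite{VLL} provide an order in which the input can be erased without harm. To our knowledge, Theorem~\ref{thm:main} is the first training guarantee at width $d+1$. It also holds at finite polynomial depth and uniformly in space and time. Its proof uses the standard count of activation changes from \cite{DZPS}.

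Vardi, Yehudai and Shamir \cite{VYS} showed that narrow networks of polynomial depth can express wide ones, by storing many numbers in the digits of one unit. Further recent work on narrow networks treats representation and statistical estimation \cite{Stier,Narrow}. Abbe and Sandon \cite{AS} and Abbe et al.\ \cite{AKMSS} showed that gradient descent on specially designed architectures can emulate general learning algorithms, by using parameters as memory. Theorem~\ref{thm:universal} builds on both the digit encoding and the use of parameters as memory. It applies to the standard architecture at width $d+1$, with real inputs and unrounded gradients.

\paragraph{Outline.}
Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:param} contains two general lemmas on network parameters. In Section~\ref{sec:project} we construct the initialization, and in Section~\ref{sec:dynamics} we analyze its training. Section~\ref{sec:universal} treats the reproduction of other models, and Section~\ref{sec:conclusions} discusses the scope of the results.

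\section{Training Problem}\label{sec:problem}
Let $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$. We write $|\cdot|$ for the Euclidean norm, and inequalities between vectors are understood componentwise.

\begin{definition}[Network and Gradient Descent]
A network of width $d+1$ and depth $N$ is the function $F:\IR^d\times\IR\to\IR$ given by
\begin{align}
h_0=(x,y),\qquad h_k=\sigma(A_kh_{k-1}+c_k),\qquad F(x,y)=A_{N+1}h_N+c_{N+1}
\end{align}
with $h_1,\dots,h_N\in\IR^{d+1}$. The vector $\theta$ collects all entries of all $A_k$ and $c_k$. Gradient descent with step size $\alpha$ on a loss $L$ is the iteration
\begin{align}
\boxed{\theta^{s+1}=\theta^s-\alpha\nabla L(\theta^s)}
\end{align}
where gradients are computed by backpropagation with $\sigma'(0)=0$. The network after $s$ steps is denoted by $F_s$. A unit is active if its preactivation is positive.
\end{definition}

\begin{definition}[Data]\label{def:data}
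The data consist of distinct points $x^1,\dots,x^n\in\Omega$, numbers $y^i\in[-1,1]$ and targets $t^i$, such that the heights $v^i=y^i+t^i$ lie in $[-1,1]$. The loss is
\begin{align}
L=\frac1{2n}\sum_{i=1}^n\big(F(x^i,y^i)-t^i\big)^2
\end{align}
\end{definition}

With $t^i=0$, we fit the zero contour of $F$ to points on a hypersurface in $\IR^{d+1}$, which is the setting of \cite{VLL}. With $y^i=0$, we have ordinary regression or classification in $\IR^d$.

\begin{definition}[Kernel Iteration]
For $x,x'\in\Omega$ let
\begin{align}
\boxed{K(x,x')=\prod_{k=1}^d\Big(1-\frac{\max(x_k,x_k')}{d+1}\Big)}
\end{align}
and let $\mathbf K$ be the matrix with entries $K(x^i,x^j)/n$. Set $\phi_0=0$ and
\begin{align}\label{eq:kernel-iteration}
\phi_{s+1}=\phi_s-\frac1n\sum_{i=1}^n\big(\phi_s(x^i)-v^i\big)K(\cdot,x^i)
\end{align}
\end{definition}

If $\tau$ is uniformly distributed in $[0,d+1]^d$, then $K(x,x')=\IP(x\leq\tau,\ x'\leq\tau)$. Thus $K$ is the covariance of a Brownian sheet, and its reproducing kernel Hilbert space is a weighted Sobolev space of the type studied in \cite{SW}. We denote the norm of this space by $\|\cdot\|_K$. The following standard facts are proved in Appendix~\ref{app}.

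\begin{lem}[Properties of the Kernel]\label{lem:kernel}
The eigenvalues of $\mathbf K$ lie in $(0,1]$, and the following hold.
\begin{enumerate}
\item[(i)] If the first coordinates of the $x^i$ differ by at least $\delta\in(0,1]$, then the least eigenvalue is at least $\delta/(11(d+1)n)$.
\item[(ii)] If the $x^i$ form the grid $\Omega\cap\delta\mathbb Z^d$ with $1/\delta\in\mathbb N$, then the least eigenvalue is at least $(\delta/(4d+4))^d/n$, and the functions $K(\cdot,x^i)$ span the continuous piecewise multilinear functions on the grid.
\item[(iii)] Every $\phi\in C^d(\Omega)$ has $\|\phi\|_K<\infty$. If $\phi$ is a polynomial of degree $k\geq1$ with $|\phi|\leq1$ on $\Omega$, then $\|\phi\|_K\leq2\,(2k^2(d+1))^k$.
\end{enumerate}
\end{lem}

\subsection{Main Results}

\begin{thm}[Training at Minimal Width]\label{thm:main}
Let $d,n\geq1$ and $\lambda,\varepsilon,p\in(0,1]$. There are a step size and a random initialization, depending only on these five numbers, for a network of width $d+1$ and depth
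\begin{align}
N\leq Cd\big(d+\log(2/p)\big)\varepsilon^{-4}\lambda^{-10}
\end{align}
with the following property. For any data such that the least eigenvalue of $\mathbf K$ is at least $\lambda$, with probability at least $1-p$ we have, for all $s\geq0$,
\begin{align}\label{eq:main}
\boxed{L(\theta^s)\leq\tfrac12(1-\lambda/2)^{2s},\qquad
\sup_{\Omega\times[-2,2]}\big|F_s(x,y)-(\phi_s(x)-y)\big|\leq\varepsilon}
\end{align}
Here $C$ is an absolute constant. The initial parameters and the inverse step size are bounded by a fixed polynomial in $d,n,1/\lambda,1/\varepsilon,1/p$.
\end{thm}

\begin{rem}[Separated Data]
Suppose that the inputs lie in the unit ball at mutual distance at least $\delta$. Map them into $\Omega$ by $x\mapsto(Ux+(1,\dots,1))/2$, where $U$ is a uniformly random orthogonal matrix. With probability at least $1-p$, their first coordinates then differ by at least $p\delta/(n^2\sqrt d)$. By Lemma~\ref{lem:kernel}(i), we may take $1/\lambda$ polynomial in $n,d,1/\delta,1/p$.
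\end{rem}

\begin{cor}[Learning a Hypersurface]\label{cor:graph}
Let $\phi:\Omega\to[-1,1]$ be continuous, let $v^i=\phi(x^i)$, and train the network of Theorem~\ref{thm:main} for $s\geq\lambda^{-1}\log(1/(\lambda\varepsilon))$ steps.
\begin{enumerate}
\item[(i)] Let the $x^i$ form the grid of spacing $\delta$, with $\lambda$ as in Lemma~\ref{lem:kernel}(ii). With probability at least $1-p$,
\begin{align}\label{eq:grid}
\sup_{\Omega\times[-2,2]}\big|F_s(x,y)-(\phi(x)-y)\big|\leq2\varepsilon+\sup_{|x-x'|_\infty\leq\delta}|\phi(x)-\phi(x')|
\end{align}
If $\phi\in C^2(\Omega)$ has second derivatives bounded by $D$, the last term can be replaced by $dD\delta^2/8$.
\item[(ii)] Let the $x^i$ be independent samples from a distribution $\mu$ whose first marginal has density at most $\kappa$, and let $\lambda=p/(11(d+1)\kappa n^3)$. With probability at least $1-3p$,
\begin{align}
\|F_s(\cdot,0)-\phi\|_{L^2(\mu)}\leq2\varepsilon+\|\phi\|_K\,(pn)^{-1/4}
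\end{align}
\end{enumerate}
\end{cor}

In case (i), the zero contour of $F_s$ in $\Omega\times[-2,2]$ lies in the band around the graph of $\phi$ whose half-width is the right-hand side of \eqref{eq:grid}. Outside this band, $F_s$ has the sign of $\phi(x)-y$. This is the form of the approximation result in \cite{VLL}, now obtained by training.

Our second theorem concerns training beyond kernel methods. We describe a model as it is implemented on a computer.

\begin{definition}[Model and Rounded Run]
Let $q\geq1$ be an integer and let $\IF=2^{-q}\mathbb Z\cap[-2^q,2^q]$. A model of size $S$ consists of a vector $\vartheta^0\in\IF^J$ and a Boolean circuit with $S$ gates, inputs and outputs included, that computes two maps
\begin{align}
f:\IF^J\times\IF^d\to\IF,\qquad G:\IF^J\times\IF^d\to\IF^J
\end{align}
A training sequence consists of batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ of pairs $(x,\ell)$. Here $x\in\Omega$, and $\ell:\IR\to\IR$ is a loss with $|\ell'(0)|\leq1$ whose derivative is $1$-Lipschitz. Given a rounding $x\mapsto\hat x\in\IF^d$ with $|\hat x-x|_\infty\leq2^{-q}$, a rounded run is a sequence $\vartheta^0,\dots,\vartheta^T\in\IF^J$ such that
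\begin{align}\label{eq:run}
\bigg|\vartheta^{s+1}-\operatorname{clip}\Big(\vartheta^s-\frac1{|\mathcal B_s|}\sum_{(x,\ell)\in\mathcal B_s}\ell'\big(f(\vartheta^s,\hat x)\big)G(\vartheta^s,\hat x)\Big)\bigg|_\infty\leq2^{1-q}
\end{align}
where $\operatorname{clip}$ truncates each coordinate to $[-2^q,2^q]$.
\end{definition}

When $G$ is the computed gradient of $f$, a rounded run is full-batch or mini-batch gradient descent in fixed-point arithmetic. Labels and step sizes are absorbed in $\ell$ and $G$. We train the narrow network on the same sequence, using at step $s$ the mean of $\ell(F(x,0))$ over $\mathcal B_s$.

\begin{thm}[Reproducing Any Gradient Training]\label{thm:universal}
Let $d\geq5$. For every model of size $S$, all $T,n\geq1$ and all $p\in(0,1]$, there are a step size and a random initialization for a network of width $d+1$ and depth polynomial in $S$ and $T$, with the following property. The initialization determines a rounding $x\mapsto\hat x$ and a set $\Omega_0\subset\Omega$ that contains each fixed point of $\Omega$ with probability at least $1-p$. For every training sequence with at most $n$ pairs, with probability at least $1-p$ there is a rounded run such that
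\begin{align}
\boxed{|F_s(x,0)-f(\vartheta^s,\hat x)|\leq2^{-q},\qquad x\in\Omega_0,\quad0\leq s\leq T}
\end{align}
The initial parameters and the inverse step size are bounded by the exponential of a polynomial in $S$, $T$ and $\log(n/p)$.
\end{thm}

\subsection{Proof Outline}
\begin{itemize}
\item Rescaling the units of a ReLU network preserves its function but changes its gradients. We use this in Section~\ref{sec:param} to make chosen biases move much faster than all other parameters.
\item In Section~\ref{sec:project} we project the domain onto a sequence of nearly parallel hyperplanes, moving inwards from the face $x_1=0$. For a point that has not been reached, one unit stores $x_1$. For a point that has been reached, the same unit is free to compute features of the other coordinates. The value of $x_1$ is lost, but it has already decided which features the point receives.
\item The derivatives with respect to the fast biases are close to multiples of indicators of boxes. In Section~\ref{sec:dynamics} we deduce that training follows \eqref{eq:kernel-iteration}.
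\item In Section~\ref{sec:universal} each parameter update of the given model is written by gradient descent into a fresh group of biases, placed after all earlier groups.
\end{itemize}

\subsection{Application to Binary Classification}

\begin{cor}[Exact Separation]\label{cor:class}
Let $X_1,X_2\subset\Omega$ be disjoint compact sets. There is a $\delta>0$ with the following property. Suppose that the $x^i$ lie in $X_1\cup X_2$ and that every point of this set is within distance $\delta$ of one of them. Let $y^i=0$, with $t^i=1$ on $X_1$ and $t^i=-1$ on $X_2$. Apply Theorem~\ref{thm:main} with $\varepsilon=1/4$ and with $\lambda$ at most the least eigenvalue of $\mathbf K$. Then, with probability at least $1-p$,
\begin{align}
F_s(\cdot,0)>0\text{ on }X_1,\qquad F_s(\cdot,0)<0\text{ on }X_2
\end{align}
for all $s\geq\lambda^{-1}\log(4/\lambda)$.
\end{cor}

\begin{rem}[Optimality of the Width]
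For a ReLU network of width at most $d$ on $\IR^d$, every component of a decision region is unbounded \cite{BDS}; see also \cite{HS}. Such a network cannot separate the center of $\Omega$ from its boundary. Hence Corollaries~\ref{cor:graph}(i) and \ref{cor:class} fail at width $d$, for every depth and every training method.
\end{rem}

\section{Parameter Structure of ReLU Networks}\label{sec:param}
The first lemma uses the well-known rescaling symmetry of ReLU networks \cite{NSS}. A separation of scales at initialization is also central in \cite{LCRN}.

\begin{lem}[Fast and Slow Parameters]\label{lem:scale}
Choose any set of hidden units outside the first layer. Call their biases fast and all other parameters slow. For all $\alpha_0>0$ and $\beta\geq1$, there is a rescaling $\theta\mapsto\tilde\theta$, by factors between $\beta^{-2}$ and $\beta^2$, that preserves the network function and has the following property. Gradient descent on $\tilde\theta$ with step size $\alpha_0\beta^{-4}$ is the same as gradient descent on $\theta$ with step size $\alpha_0$ for the fast parameters and step sizes at most $\alpha_0\beta^{-2}$ for the slow ones.
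\end{lem}

We carry out the analysis in the coordinates $\theta$. The initializations in the theorems are the corresponding $\tilde\theta$. The second lemma controls the effect of the slow parameters.

\begin{lem}[Perturbations]\label{lem:perturb}
Fix $\theta$ and an input. Suppose that $P\geq1$ bounds all $|h_k|$ and the operator norms of all products
\begin{align}\label{eq:products}
A_lD_{l-1}A_{l-1}\cdots A_{k+1}D_k,\qquad1\leq k<l\leq N+1
\end{align}
where the $D_i$ are arbitrary diagonal matrices with entries in $[0,1]$. Let $Q=8(N+1)(d+1)^2P^2$ and $|\theta'-\theta|_\infty\leq\rho\leq1/Q$. Then:
\begin{enumerate}
\item[(i)] The preactivations and the output at $\theta'$ differ from those at $\theta$ by at most $Q\rho$.
\item[(ii)] The gradient of $F$ with respect to the parameters has $\ell^1$-norm at most $Q$ at $\theta'$.
\item[(iii)] Each derivative with respect to a bias at $\theta'$ is within $Q\rho$ of the value given by backpropagation with the matrices of $\theta$ and the activation pattern of $\theta'$.
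\end{enumerate}
\end{lem}

Both proofs are given in Appendix~\ref{app}.

\section{Projecting the Domain}\label{sec:project}
Let $m$ be even and let $0<\eta\leq1/(5m)$. Draw $m/2$ independent uniform points in $[0,d+1]^d$, sort them by their first coordinate, and list each of them twice. This gives $\tau^1,\dots,\tau^m$ with $\tau^{2i-1}=\tau^{2i}$. Set $a_j=(-1)^j/\sqrt m$.

The network consists of $m$ blocks of $d+2$ layers and depends on offsets $b\in[-1,1]^m$. In each layer, $d-1$ units carry the values $x_2+1,\dots,x_d+1$ unchanged. One unit carries $Y+3/\eta$, where $Y$ is a running sum that starts at $-y$ and ends as the output. We call these $d$ units carriers. The value of the remaining unit is denoted by $z$.

\subsection{A Single Block}
\paragraph{Construction.} In block $j$ we use the affine functions
\begin{align}
g_1=2,\qquad g_k=\tau^j_k-x_k\quad(2\leq k\leq d),\qquad g_{d+1}=-2
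\end{align}
which can be read from the carriers. Let $z_{\mathrm{in}}$ be the last value of $z$ in the previous block, with $z_{\mathrm{in}}=x_1$ and $\tau^0_1=0$ if $j=1$. The layers of the block compute
\begin{align}\label{eq:block}
\boxed{
\begin{aligned}
z_0&=\sigma\big(z_{\mathrm{in}}-\tau^j_1+\tau^{j-1}_1\big)\\
z_1&=\sigma\big(z_0+\eta(b_j+2)\big)\\
z_k&=\sigma\big(z_{k-1}+\eta(g_k-g_{k-1})\big),\qquad2\leq k\leq d+1
\end{aligned}}
\end{align}
The layer that computes $z_{d+1}$ also adds $a_j(z_d/\eta-g_d)$ to $Y$. The next layer, or the output map if $j=m$, subtracts $a_jz_{d+1}/\eta$. The fast parameters are the biases $\eta(b_j+2)$, and initially $b=0$.

\paragraph{Geometrical Interpretation.} The value $z$ is the distance, along the first axis, to the current hyperplane. As in \cite{VLL}, each layer projects a half-space onto its boundary, and this boundary is parallel to the $y$-axis. The hyperplanes of block $j$ are small tilts and shifts of $\{x_1=\tau^j_1\}$. The last projection of the block has slope $-a_j/\eta$ in the $y$-direction, and the others have slope zero.

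\subsection{A Sequence of Blocks}
Let $u_j(x)=\max_{2\leq k\leq d}(x_k-\tau^j_k)$, with $u_j=-\infty$ if $d=1$. Note that $u_j\leq1$.

\begin{lem}[Network Function]\label{lem:function}
On $\Omega\times[-2,2]$, all carriers have preactivation at least $1$, and
\begin{align}\label{eq:function}
F(x,y)=-y+\sum_{j=1}^ma_j\psi_j(x),\qquad
\psi_j=\min\big(2,\max(z_0^j/\eta+b_j,\ u_j)\big)\in[-1,2]
\end{align}
where the value of $z_0$ in block $j$ is
\begin{align}\label{eq:z0}
z_0^j=\sigma\Big(x_1-\tau^j_1-\eta\sum_{i<j}(2-b_i)\Big)
\end{align}
\end{lem}
\begin{proof}
Put $\mu_k=z_k/\eta-g_k$. Then \eqref{eq:block} becomes
\begin{align}\label{eq:mu}
\mu_1=z_0/\eta+b_j,\qquad\mu_k=\max(\mu_{k-1},-g_k)
\end{align}
Hence $\mu_d=\max(\mu_1,u_j)$ and $\mu_{d+1}=\max(\mu_d,2)=\max(\mu_1,2)$. The block adds $a_j(\mu_d-\mu_{d+1}+2)=a_j\psi_j$ to $Y$ and ends with $z_{d+1}=\sigma(z_0-\eta(2-b_j))$. Since $\sigma(\sigma(t)-c)=\sigma(t-c)$ for $c\geq0$, equation \eqref{eq:z0} follows by induction.

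The completed blocks contribute at most $2\sqrt m$ to $|Y|$, and an unfinished block contributes at most $|\mu_d|\leq1+1/\eta$. Thus $|Y|\leq3+2\sqrt m+1/\eta\leq2/\eta$, which proves the claim about the carriers.
\end{proof}

We say that block $j$ \emph{reaches} $x$ if $x_1\leq\tau^j_1$, and that it \emph{misses} $x$ if $x_1\geq\tau^j_1+4m\eta$. By \eqref{eq:z0}, $z_0^j=0$ in the first case and $z_0^j\geq(m+3)\eta$ in the second. Therefore
\begin{align}\label{eq:cases}
\psi_j(x)=\begin{cases}\max(b_j,u_j(x))&\text{if block $j$ reaches $x$}\\2&\text{if block $j$ misses $x$}\end{cases}
\end{align}

The matrices of the network do not depend on $b$. Information passes only from the $x$-carriers to $z$ and $Y$, and from $z$ to $Y$. Each unit passes its value to its own successor with weight $1$. An entry of a product \eqref{eq:products} is therefore a sum over at most $(N+2)^2$ paths, each of weight at most $1/\eta$. Hence Lemma~\ref{lem:perturb} applies with one value of $Q$, polynomial in $d,m,1/\eta$, for all $\tau^j$, all $b$ and all inputs in $\Omega\times[-2,2]$.

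\subsection{Choice of Parameters}
Let $\gamma=\varepsilon\lambda^2/32$. Let $m$ be the least even integer with
\begin{align}\label{eq:m}
m\geq C_0\big(d+\log(2/p)\big)\lambda^{-2}\gamma^{-4}
\end{align}
where $C_0\geq64$ is an absolute constant, and set
\begin{align}\label{eq:choices}
\eta=\frac p{4nm^3},\qquad\rho=\frac{\eta\gamma^2}{3dQ},\qquad\beta^2=\frac{2Q}{\lambda\rho},\qquad\alpha_0=\eta^2
\end{align}
Since $N=(d+2)m$, these choices and Lemma~\ref{lem:scale} give the size bounds in Theorem~\ref{thm:main}. With $\alpha_0=\eta^2$, the offsets are updated by $b\leftarrow b-\nabla_bL$.

Define the feature vector and the set of borderline blocks by
\begin{align}
\Phi(x)=\big(a_j\one[x\leq\tau^j]\big)_{j=1}^m,\qquad
E(x)=\{j:x_1\leq\tau^j_1,\ |u_j(x)|\leq\gamma^2\}
\end{align}
Note that $|\Phi(x)|\leq1$.

\begin{lem}[Distribution of the Hyperplanes]\label{lem:event}
If $C_0$ is large enough, the following hold with probability at least $1-p$.
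\begin{enumerate}
\item[(i)] $|\Phi(x)\cdot\Phi(x')-K(x,x')|\leq\gamma^2$ and $|E(x)|\leq4\gamma^2m$ for all $x,x'\in\Omega$.
\item[(ii)] For every $x\in\Omega$, all blocks except at most one pair $(2i-1,2i)$ reach or miss $x$. For the points $x^1,\dots,x^n$ there is no exception.
\end{enumerate}
\end{lem}
\begin{proof}
We use the following discrepancy bound \cite{AH}. For $M$ independent uniform points in a $d$-dimensional cube, with probability at least $1-p/2$, every box anchored at a given corner contains a fraction of the points that is within $C\sqrt{(d+\log(2/p))/M}$ of its relative volume. For $M=m/2$ this is at most $\gamma^2$, which gives the first claim in (i).

If $j\in E(x)$, then $\tau^j$ lies in the box $\{\tau_k\geq x_k-\gamma^2\ \forall k\}$ but not in the box $\{\tau_k>x_k+\gamma^2\ \forall k\}$. Their relative volumes differ by at most $2\gamma^2$, which gives the second claim.

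Statement (ii) holds unless one of the $m/2$ sampled first coordinates is within $4m\eta$ of another, or lies in one of the intervals $(x^i_1-4m\eta,x^i_1)$. This has probability at most $m^3\eta/2+nm^2\eta\leq p/2$.
\end{proof}

\subsection{Linearization}
Let $\mathcal C$ be the convex set of parameters for which $|b|_\infty\leq4/(\lambda\sqrt m)$ and every slow parameter is within $\rho$ of its initial value. By \eqref{eq:m}, we have $m^{-1/2}\leq\gamma^2/8$, and $|b|_\infty\leq\gamma^2/2$ on $\mathcal C$. By \eqref{eq:choices}, $Q\rho\leq1/m$.

\begin{prop}[Linearization]\label{prop:linear}
On the event of Lemma~\ref{lem:event}, every $\theta\in\mathcal C$ satisfies
\begin{align}
|F(x,y)+y-\Phi(x)\cdot b|&\leq\gamma&&\text{on }\Omega\times[-2,2]\label{eq:value}\\
|\nabla_bF(x^i,y^i)-\Phi(x^i)|\leq3\gamma,\quad|\nabla_bF(x^i,y^i)|_\infty&\leq2/\sqrt m&&\text{for all }i\label{eq:gradient}
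\end{align}
\end{prop}
\begin{proof}
We compare $\theta$ with the unperturbed network, which has the same offsets $b$ and the initial slow parameters.

\emph{Values.} Consider the contribution to \eqref{eq:function} of a pair $(j,j')=(2i-1,2i)$. We have $a_{j'}=-a_j$ and $u_{j'}=u_j$. Suppose that the pair misses $x$, or that it reaches $x$ and $j\notin E(x)$. By \eqref{eq:cases}, it then contributes exactly $\Phi_j(x)b_j+\Phi_{j'}(x)b_{j'}$. If $j\in E(x)$, both this number and the contribution lie between $0$ and $a_j(b_j-b_{j'})$, so they differ by at most $2|b|_\infty/\sqrt m$. The exceptional pair of Lemma~\ref{lem:event}(ii) has $\Phi_j(x)=\Phi_{j'}(x)=0$ and contributes at most $3/\sqrt m$ in absolute value. Adding the error from Lemma~\ref{lem:perturb}(i), the left-hand side of \eqref{eq:value} is at most
\begin{align}
\frac{|E(x)|\,|b|_\infty}{\sqrt m}+\frac3{\sqrt m}+Q\rho\leq\frac{17\gamma^2}\lambda\leq\gamma
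\end{align}

\emph{Activation patterns.} Let $x=x^i$. The blocks that miss $x$ come first, and all remaining blocks reach $x$. For $k\geq2$, the preactivation of $z_k$ is $\eta(\mu_{k-1}+g_k)$. From \eqref{eq:z0} and \eqref{eq:mu} we obtain the following for the unperturbed network.
\begin{enumerate}
\item[(a)] In a block that misses $x$, all preactivations of $z$ are at least $\eta$. If the next block reaches $x$, the preactivation of its $z_0$ is at most $-\eta$.
\item[(b)] In a block that reaches $x$, the preactivation of $z_1$ is at least $\eta$ and that of $z_{d+1}$ is at most $-\eta$.
\item[(c)] If block $j$ reaches $x$ and $u_j<-\gamma^2$, then $z_2,\dots,z_d$ have preactivations at least $\eta\gamma^2/2$.
\item[(d)] If block $j$ reaches $x$ and $u_j>\gamma^2$, then one of $z_2,\dots,z_d$ has preactivation at most $-\eta\gamma^2/(2d)$. Indeed, the negative parts of these preactivations sum to $\eta(\mu_d-\mu_1)=\eta(u_j-b_j)$.
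\end{enumerate}
All these margins exceed $Q\rho$. By Lemma~\ref{lem:perturb}(i), the listed signs persist at $\theta$, and the carriers remain active.

\emph{Derivatives.} Propagate a change of $b_j$ through the unperturbed matrices, using the activation pattern at $\theta$. In a block that misses $x$, the change reaches $z_d$ and $z_{d+1}$ equally and cancels in $Y$. By (a), it is removed on entering the first block that reaches $x$. Thus the derivative is zero if block $j$ misses $x$.

If block $j$ reaches $x$, then by (b) the change is removed at its unit $z_{d+1}$. The derivative is $a_j$ if $z_2,\dots,z_d$ are all active, and zero otherwise. So the derivative always lies in $\{0,a_j\}$, and by (c) and (d) it equals $\Phi_j(x)$ for $j\notin E(x)$. By Lemma~\ref{lem:perturb}(iii), the true derivative differs from it by at most $1/m$. This proves \eqref{eq:gradient}, since $\sqrt{|E(x)|/m}+m^{-1/2}\leq3\gamma$.
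\end{proof}

\section{Training the Zero Contour}\label{sec:dynamics}
For $r\in\IR^n$ write $\|r\|=|r|/\sqrt n$. Let $r^s$ and $\bar r^s$ be the residual vectors with entries $F_s(x^i,y^i)-t^i$ and $\phi_s(x^i)-v^i$. Then $\bar r^{s+1}=(I-\mathbf K)\bar r^s$, and $I-\mathbf K$ has norm at most $1-\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:event}. At $b=0$, the pairs in \eqref{eq:function} cancel at the data points, so $r^0=\bar r^0$ and $\|r^0\|\leq1$.

\emph{Convergence.} We prove by induction that
\begin{align}\label{eq:induction}
\theta^s\in\mathcal C,\qquad\|r^s\|\leq(1-\lambda/2)^s
\end{align}
Assume this up to step $s$, so that $\sum_{k\leq s}\|r^k\|\leq2/\lambda$. By \eqref{eq:gradient} and Lemma~\ref{lem:perturb}(ii), step $k$ changes each offset by at most $2\|r^k\|/\sqrt m$ and each slow parameter by at most $Q\beta^{-2}\|r^k\|$. Summing over $k\leq s$ and using \eqref{eq:choices} gives $\theta^{s+1}\in\mathcal C$.

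By \eqref{eq:gradient} and Lemma~\ref{lem:event}(i), we have $|b^{s+1}-b^s|\leq2\|r^s\|$ and, for every $x\in\Omega$,
\begin{align}\label{eq:increment}
\Big|\Phi(x)\cdot(b^{s+1}-b^s)+\frac1n\sum_{i=1}^nK(x,x^i)r^s_i\Big|\leq4\gamma\|r^s\|
\end{align}
The segment from $\theta^s$ to $\theta^{s+1}$ lies in $\mathcal C$. It splits into finitely many intervals on which the activation pattern at $(x^i,y^i)$ is constant. On each of them $F$ is a polynomial whose derivative is given by backpropagation. Integrating along the segment, we get
\begin{align}
\big|r^{s+1}_i-r^s_i-\Phi(x^i)\cdot(b^{s+1}-b^s)\big|\leq6\gamma\|r^s\|+Q^2\beta^{-2}\|r^s\|\leq7\gamma\|r^s\|
\end{align}
Together with \eqref{eq:increment}, this yields
\begin{align}\label{eq:residual}
\boxed{\|r^{s+1}-(I-\mathbf K)r^s\|\leq11\gamma\|r^s\|}
\end{align}
Since $11\gamma\leq\lambda/2$, the induction is complete, and the first estimate in \eqref{eq:main} follows.

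\emph{Uniform estimate.} By \eqref{eq:residual}, $\|r^{s+1}-\bar r^{s+1}\|\leq(1-\lambda)\|r^s-\bar r^s\|+11\gamma\|r^s\|$. Hence $\sum_s\|r^s-\bar r^s\|\leq22\gamma/\lambda^2$. We sum \eqref{eq:increment}, compare with \eqref{eq:kernel-iteration} using $0\leq K\leq1$, and apply \eqref{eq:value}. This gives
\begin{align}
|F_s(x,y)+y-\phi_s(x)|\leq\gamma+\frac{8\gamma}\lambda+\frac{22\gamma}{\lambda^2}\leq\varepsilon
\end{align}
for all $s$ and all $(x,y)\in\Omega\times[-2,2]$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:graph} and \ref{cor:class}]
By \eqref{eq:kernel-iteration}, $\phi_s$ converges to the interpolant $\phi_\infty$ of the heights in the span of the $K(\cdot,x^i)$, and $|\phi_s-\phi_\infty|\leq(1-\lambda)^s/\lambda$. For the stated values of $s$, the network is thus within $2\varepsilon$ of $\phi_\infty(x)-y$.

On a grid, $\phi_\infty$ is the multilinear interpolant of $\phi$ by Lemma~\ref{lem:kernel}(ii). Its value at a point is a convex combination of the values of $\phi$ at the corners of the cell, which gives \eqref{eq:grid}. For $\phi\in C^2$, interpolation in one variable has error at most $D\delta^2/8$ and does not increase the supremum norm. Summing over the variables gives $dD\delta^2/8$.

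If $\|\phi\|_K<\infty$, then $\phi_\infty$ is an orthogonal projection of $\phi$. So $e=\phi-\phi_\infty$ vanishes at the $x^i$ and has $\|e\|_K\leq\|\phi\|_K$. Write $K_x=K(\cdot,x)$, and let $\Sigma$ and $\hat\Sigma$ be the means of $K_x\otimes K_x$ over $\mu$ and over the sample. Since $\|K_x\|_K\leq1$, we have $\IE\|\Sigma-\hat\Sigma\|_{\mathrm{HS}}^2\leq1/n$. With probability at least $1-p$, therefore,
\begin{align}
\|e\|_{L^2(\mu)}^2=\langle e,(\Sigma-\hat\Sigma)e\rangle_K\leq\|\phi\|_K^2(pn)^{-1/2}
\end{align}
With probability at least $1-p$, the first coordinates of the $x^i$ differ by at least $p/(\kappa n^2)$, so that Lemma~\ref{lem:kernel}(i) justifies the choice of $\lambda$. This proves Corollary~\ref{cor:graph}(ii).

For Corollary~\ref{cor:class}, choose a smooth $\phi$ that equals $1$ on $X_1$ and $-1$ on $X_2$. The number $\|K_x-K_{x'}\|_K^2$ is the probability that exactly one of $x\leq\tau$ and $x'\leq\tau$ holds, which is at most $|x-x'|_\infty$. Hence $|e|\leq\|\phi\|_K\sqrt\delta$ on $X_1\cup X_2$. It suffices to choose $\delta$ so that this is less than $1/2$.
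\end{proof}

\section{Reproducing Other Models}\label{sec:universal}
We now prove Theorem~\ref{thm:universal}. Set
\begin{align}
q'=3q+\lceil\log_2J\rceil,\qquad\nu=\frac p{2\big(nd+J(T+1)^2\big)}
\end{align}
and let $\zeta,\zeta_0,\dots,\zeta_T$ be independent and uniform in $(0,1)$. Define $\hat x_k=2^{-q}\lfloor2^qx_k+\zeta\rfloor$. Let $\Omega_0$ be the set of $x\in\Omega$ for which all numbers $2^qx_k+\zeta$ are at distance at least $\nu$ from the integers. A fixed point lies outside $\Omega_0$ with probability at most $2d\nu$.

\subsection{Instructions}
We use $d$ units of each layer as registers $X\in\IR^d$. They are stored with a large positive offset, so that their preactivations are at least $1$. Two layers perform any instruction
\begin{align}\label{eq:instruction}
X\leftarrow AX+c+\sigma(w\cdot X+w_0)\,\xi
\end{align}
The first layer copies the registers and computes the ReLU in the remaining unit. The second forms the new registers and gives the remaining unit the preactivation $-1$. The ramp
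\begin{align}
H(t)=\frac2\nu\big(\sigma(t+\nu/4)-\sigma(t-\nu/4)\big)
\end{align}
equals $\one[t>0]$ and is locally constant for $|t|\geq\nu/2$. Two instructions add a multiple of $H(X_k-c)$ to a register other than $X_k$.

\paragraph{Reading the Input.} Let $x\in\Omega_0$ and set $X_k=2^qx_k+\zeta$. Suppose that $k<d$, $0<X_k<2^{i+1}$ and $0\leq X_d\leq2^j-1$. Then
\begin{align}
X_d\leftarrow X_d+2^jH(X_k-2^i),\qquad X_k\leftarrow X_k-2^iH(X_d-2^j+1/2)
\end{align}
moves binary digit $i$ of $X_k$ to position $j$ of $X_d$, after which $X_d\leq2^{j+1}-1$. Starting with $j=q+2$, we move all integer digits of $X_1,\dots,X_{d-1}$ in this way. The register $M=X_d$ now holds all digits of $\hat x$, and its fractional part lies in $[\nu,1-\nu]$. We use it as memory. Since $d\geq5$, four other registers $W,B,V,Y$ are free.

\paragraph{Circuits.} Suppose that $W\in(0,2^{i+1})$ is at distance at least $\nu/2$ from the integers. Then $B\leftarrow H(W-2^i)$ followed by $W\leftarrow W-2^iB$ moves the leading digit of $W$ into $B$. Starting from $W\leftarrow M$, we can thus fetch any digit of the memory.

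Adding $2^jB$ or $2^j(1-B)$ to $M$, at an unused position $j$, stores a digit or its negation. Adding two digits at the same unused position $j$ stores their conjunction at position $j+1$. Hence any Boolean circuit can be evaluated on the memory, with a number of instructions polynomial in its size and in the length of the memory.

\paragraph{Products.} For $B\in\{0,1\}$ and $|V|\leq R-1$ we have
\begin{align}\label{eq:gate}
BV=\sigma\big(V+R(2B-1)\big)-RB
\end{align}
Here $R$ is a sufficiently large constant. Applying \eqref{eq:gate} digit by digit, we can add to $Y$ the product of $V$ and any stored element of $\IF$. In the same way, we can set $Y$ to zero depending on a stored digit.

\subsection{Construction}
The fast parameters are divided into groups $\pi_0,\dots,\pi_T\in\IR^J$, all initially zero. The entry $\pi_{l,j}$ enters the network once, through the bias in the instruction $V\leftarrow\sigma(\pi_{l,j}+R)-R$. Its \emph{reading} is
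\begin{align}
\hat\pi_{l,j}=2^{-q'}\lfloor2^{q'}\pi_{l,j}+\zeta_l\rfloor
\end{align}
A group is \emph{blank} if $\hat\pi_l=0$, in which case $|\pi_l|_\infty<2^{-q'}$. We call $\pi$ \emph{admissible} if $|\pi|_\infty\leq2^{2q+2}$ and all numbers $2^{q'}\pi_{l,j}+\zeta_l$ are at distance at least $\nu/2$ from the integers. For admissible $\pi$, a reading is stored by extracting the digits of $W=2^{q'}(V+2^{2q+2})+\zeta_l$.

After reading the input, the network stores $\vartheta=\vartheta^0$ and sets $Y=0$. It then performs the following for $l=0,\dots,T$.
\begin{enumerate}
\item Compute and store $\Gamma=G(\vartheta,\hat x)$ if no earlier group is blank, and $\Gamma=0$ otherwise.
\item For each $j$, load $\pi_{l,j}$ into $V$, store its reading, and add $\Gamma_jV$ to $Y$.
\item If group $l$ is not blank, set $Y=0$. Replace $\vartheta$ by a point of $\IF^J$ nearest to $\vartheta+\hat\pi_l$.
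\end{enumerate}
The output is $f(\vartheta,\hat x)+Y$. The depth is polynomial in $S$ and $T$.

Let $x\in\Omega_0$, let $\pi$ be admissible, and suppose that the groups that are not blank are exactly $0,\dots,l-1$, where $l\leq T$. Then
\begin{align}\label{eq:output}
\boxed{F(x,0)=f(\vartheta,\hat x)+\pi_l\cdot G(\vartheta,\hat x)}
\end{align}
where $\vartheta$ is locally constant in $\pi$. The last term is at most $J2^{q-q'}\leq2^{-2q}$ in absolute value. Every preactivation in the network has absolute value at least $\nu/4$.

\subsection{Training}
\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{The ideal run.} We first keep the slow parameters fixed and take \eqref{eq:output} as the definition of $F$, whether or not $\pi$ is admissible. At step $s$ only the first blank group changes, by
\begin{align}\label{eq:ideal}
\pi_l\leftarrow\pi_l-\frac1{|\mathcal B_s|}\sum_{(x,\ell)\in\mathcal B_s}\ell'\big(F(x,0)\big)G(\vartheta^s,\hat x)
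\end{align}
where $\vartheta^s$ is the value of $\vartheta$ in \eqref{eq:output}. The groups that are not blank thus form an initial segment of length at most $s$. Since $|\ell'(F)|\leq2^q+2$, we always have $|\pi|_\infty\leq2^{2q+1}+1$.

Whether or not group $l$ stays blank, $\vartheta^{s+1}$ is a point of $\IF^J$ nearest to $\vartheta^s$ plus the new reading. Four errors separate this from the clipped update in \eqref{eq:run}. The old value of $\pi_l$ and the reading contribute at most $2^{-q'}$ each. The last term of \eqref{eq:output} contributes at most $2^{-2q}2^q$, and the final rounding at most $2^{-q-1}$. Their sum is at most $2^{1-q}$, so $(\vartheta^s)$ is a rounded run.

\emph{Admissibility.} Condition on $\zeta,\zeta_0,\dots,\zeta_{l-1}$. These determine when group $l$ becomes the first blank group. They also determine the at most $T+1$ values that $\pi_l$ would take if it were always treated as blank, and its actual values are among these. The probability that one of them brings some $2^{q'}\pi_{l,j}+\zeta_l$ within $\nu$ of an integer is therefore at most $2\nu J(T+1)$. By the choice of $\nu$, with probability at least $1-p$ this happens for no $l$ and all training inputs lie in $\Omega_0$. We work on this event.

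\emph{The actual run.} Apply Lemma~\ref{lem:scale} with $\alpha_0=1$. Call a number moderate if it is bounded by the exponential of a polynomial in $S,T,\log(n/p)$, independently of the data. For $x\in\Omega_0$ and admissible $\pi$, all weights and hidden values can be taken moderate. Hence Lemma~\ref{lem:perturb} holds with a moderate $Q$.

Let $e_s$ be the $\ell^\infty$-distance between the fast parameters of the actual run and those of the ideal run. Suppose that $2^{q'}e_s\leq\nu/2$ and that the slow parameters have moved by at most $\rho<\nu/(4Q)$. Then the actual $\pi$ is admissible and has the same readings as the ideal one, and the motion of the slow parameters changes no activation. By Lemma~\ref{lem:perturb}, the output and its derivatives with respect to $\pi$ are within $Q\rho$ of those given by \eqref{eq:output}. Since $\ell'$ is $1$-Lipschitz, there is a moderate $\Lambda\geq1$ such that
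\begin{align}
e_{s+1}\leq\Lambda(e_s+\rho),\qquad\sup_{x\in\Omega_0}|F_s(x,0)-f(\vartheta^s,\hat x)|\leq2^{-2q}+\Lambda(e_s+\rho)
\end{align}
and such that step $s$ changes each slow parameter by at most $\Lambda\beta^{-2}$.

Choose $\rho=2^{-q'}\nu(2\Lambda)^{-T-1}/(8Q)$ and $\beta^2=T\Lambda/\rho$. Since $e_0=0$, induction gives $e_s+\rho\leq(2\Lambda)^s\rho$, and both suppositions hold for all $s\leq T$. The error on $\Omega_0$ is at most $2^{-2q}+2^{-q'}\leq2^{-q}$. Finally, $\beta$ is moderate, which gives the stated size bounds.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For fully-connected ReLU networks, the minimal width for uniform learning by gradient descent equals the minimal width for uniform approximation. The outside-in projections of \cite{VLL} can be placed at random before the data are seen, and gradient descent then adjusts the hyperplanes so that the zero contour fits the target. For $d\geq5$, networks of the same width can also reproduce the gradient training of any efficiently computable model.

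Both theorems use structured initializations with separated scales, so that most parameters move very little. They say nothing about the usual Gaussian initialization. Theorem~\ref{thm:main} has polynomially bounded weights and holds on the whole domain, but it describes a kernel regime, and its depth is larger than approximation alone requires. Theorem~\ref{thm:universal} leaves the kernel regime by emulating the given model, at the price of exponentially large weights and a small exceptional set. We do not claim that the width in Theorem~\ref{thm:universal} is minimal. It remains open whether its conclusion can hold on the whole domain at width $d+1$.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem{AS} E.~Abbe and C.~Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
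\bibitem{AH} C.~Aistleitner and M.~Hofer. Probabilistic discrepancy bound for Monte Carlo point sets. \emph{Math. Comp.} 83, 2014.
\bibitem{BDS} H.-P.~Beise, S.~Dias Da Cruz and U.~Schr\"oder. On decision regions of narrow deep neural networks. \emph{Neural Networks} 140, 2021.
\bibitem{BAM} S.~Bombari, M.~H.~Amani and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{DZPS} S.~S.~Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
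\bibitem{LCRN} J.~Lee, J.~Y.~Choi, E.~K.~Ryu and A.~No. Neural tangent kernel analysis of deep narrow neural networks. \emph{ICML}, 2022.
\bibitem{LSSK} L.~Lu, Y.~Shin, Y.~Su and G.~E.~Karniadakis. Dying ReLU and initialization: theory and numerical examples. \emph{Commun. Comput. Phys.} 28, 2020.
\bibitem{LMLLY} Y.~Lu, C.~Ma, Y.~Lu, J.~Lu and L.~Ying. A mean-field analysis of deep ResNet and beyond: towards provable optimization via overparameterization from depth. \emph{ICML}, 2020.
\bibitem{NSS} B.~Neyshabur, R.~Salakhutdinov and N.~Srebro. Path-SGD: path-normalized optimization in deep neural networks. \emph{NIPS}, 2015.
\bibitem{Narrow} Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.
\bibitem{SW} I.~H.~Sloan and H.~Wo\'zniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? \emph{J. Complexity} 14, 1998.
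\bibitem{Stier} J.~Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.
\bibitem{VLL} J.~Vallin, K.~Larsson and M.~G.~Larson. Implicit hypersurface approximation capacity in deep ReLU networks. arXiv:2407.03851, 2024.
\bibitem{VYS} G.~Vardi, G.~Yehudai and O.~Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022.
\end{thebibliography}}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Section~\ref{sec:problem}}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $K_1(t,t')=1-\max(t,t')/(d+1)$, and let $t_1<\dots<t_k$ be points in $[0,1]$ with gaps at least $\delta\leq1$. For $w\in\IR^k$ with partial sums $S_i=w_1+\dots+w_i$,
\begin{align}
\sum_{i,j}w_iw_jK_1(t_i,t_j)=\frac1{d+1}\int_0^{d+1}\Big(\sum_{t_i\leq\tau}w_i\Big)^2d\tau\geq\frac\delta{d+1}\sum_iS_i^2\geq\frac{\delta|w|^2}{4(d+1)}
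\end{align}
The kernel matrix of a product grid is a Kronecker product of such matrices, which gives the bound in (ii). Every finite set lies in a product grid, so $\mathbf K$ is positive definite. Its trace is at most $1$.

For (i), $n\mathbf K$ is the entrywise product of the matrix for the first coordinate and a positive semidefinite matrix with diagonal at least $(d/(d+1))^d\geq1/e$. The bound follows from the Schur product theorem and $4e<11$.

On a grid in $[0,1]$ containing both endpoints, the functions $K_1(\cdot,t_i)$ are linearly independent, continuous and piecewise linear. By dimension, they span all continuous piecewise linear functions on the grid. Taking tensor products completes (ii).

For (iii), recall that $\|\phi\|_K^2$ is the least value of $\IE\,\xi(\tau)^2$ over all representations $\phi(x)=\IE\big[\xi(\tau)\one[x\leq\tau]\big]$. In one variable, such a representation is given by $\xi=-(d+1)\phi'$ on $[0,1]$ and $\xi=(1+1/d)\phi(1)$ on $(1,d+1]$. Applying it in each variable gives
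\begin{align}
\|\phi\|_K^2\leq(1+1/d)^d\sum_{I\subseteq\{1,\dots,d\}}(d+1)^{|I|}\sup_\Omega|\partial_I\phi|^2
\end{align}
where $\partial_I$ differentiates once in each variable in $I$. For a polynomial of degree $k$, only the at most $(d+1)^k$ sets with $|I|\leq k$ contribute. The Markov inequality for polynomials gives $|\partial_I\phi|\leq(2k^2)^k$, and the claim follows.
\end{proof}

\subsection{Proofs of Section~\ref{sec:param}}
\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Give the chosen units the scale $s_v=\beta^{-2}$ and the other hidden units the scale $\beta^{-1}$. Give the scale $1$ to the inputs, the output and a constant unit from which all biases originate. Multiply the parameter from $v'$ to $v$ by $s_v/s_{v'}$. By positive homogeneity, the value of unit $v$ is multiplied by $s_v$, so the output and the activation pattern are unchanged.

A gradient step of size $\alpha$ in the rescaled parameter is a step of size $\alpha(s_{v'}/s_v)^2$ in the original one. The ratio $s_{v'}/s_v$ equals $\beta^2$ for the fast parameters. It is at most $\beta$ for all others, because no chosen unit lies in the first layer.
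\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $w=d+1$, so that $\|A_k'-A_k\|\leq w\rho$ and $NwP\rho\leq1/2$. Expand a product \eqref{eq:products} for $\theta'$ in the differences $A_k'-A_k$. It differs from the product for $\theta$ by at most
\begin{align}
P\sum_{i\geq1}(NwP\rho)^i\leq2NwP^2\rho\leq\min(P,Q\rho)
\end{align}
The derivatives with respect to the biases are entries of such products, so (iii) follows.

Let $\omega_k$ and $\omega_k'$ be the preactivations. The difference quotients of $\sigma$ lie in $[0,1]$, so for suitable diagonal matrices $D_{k-1}$,
\begin{align}
\omega_k'-\omega_k=A_k'D_{k-1}(\omega_{k-1}'-\omega_{k-1})+(A_k'-A_k)h_{k-1}+(c_k'-c_k)
\end{align}
where the first term is absent for $k=1$. Hence $|\omega_k'-\omega_k|\leq(N+1)\cdot2P\cdot2wP\rho\leq Q\rho$ for $k\leq N+1$, which is (i). In particular, $|h_k'|\leq2P$. There are at most $2(N+1)w^2$ parameters, and each partial derivative is at most $4P^2$ in absolute value. This proves (ii).
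\end{proof}

\end{document}
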